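# A Short Proof that IOC and k-NN Agree in Many-Class Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper is about why an elimination tournament among nearest neighbors picks the same class as a single vote.

Liu, Yang and Moore introduced the IOC classifier. They stated that, as the training set grows, it agrees with $k$-NN with probability at least $1-\epsilon$ whenever $k\ge 12\delta^{-2}\log(2m/\epsilon)$. Here $m$ is the number of classes and $\delta$ is the gap between the two largest class probabilities at the query.

We give a short, self-contained proof. One event, which does not depend on the order of elimination, settles every round. Its probability is bounded by replacing two class probabilities with their geometric mean. No concentration inequality or martingale theorem is used, and the weaker condition $k\ge 2\delta^{-2}\log(m/\epsilon)$ suffices.

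**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** nearest neighbor, classification, elimination voting, change of measure

## 1. INTRODUCTION

This paper concerns the accuracy of the IOC (International Olympic Committee) algorithm of Liu, Yang and Moore [9]. Where $k$-NN holds one vote among the $k$ nearest neighbors of a query, IOC repeatedly discards unpopular classes and polls the $k$ nearest points that remain. The main guarantee for this procedure, Theorem 3 of [9], says that the two classifiers agree in the large-sample limit with probability at least $1-\epsilon$, provided that

$$k\ \ge\ \frac{12}{\delta^2}\log\frac{2m}{\epsilon}. \tag{1}$$

The proof is omitted from [9].

The difficulty is that the voters in each round depend on the results of earlier rounds. However, every round compares the counts of the surviving classes among the $t$ nearest neighbors, for some $t\ge k$. It is therefore enough that no rival catches up with the most probable class from the $k$-th neighbor onward. We bound the chance that a given rival does so in a single line, display (4) below. This proves the theorem, with the constant 12 improved to 2.

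## 2. NEAREST NEIGHBOR LABELS

We begin by fixing the model. The training pairs $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d. in $\mathbb R^d\times\{1,\dots,m\}$, with $m\ge2$. Let $\mu$ be the law of $x_1$, and let $\eta_j(x)=\Pr[y_1=j\mid x_1=x]$. For a query $\mathsf q$, put $p_j=\eta_j(\mathsf q)$ and number the classes so that $p_1\ge\dots\ge p_m$. As (1) requires, we assume $\delta=p_1-p_2>0$.

List the training points as $x_{(1)},x_{(2)},\dots$ by increasing distance from $\mathsf q$, breaking ties by index. Their labels are $y_{(1)},y_{(2)},\dots$. For a word $w=w_1\cdots w_t$ of labels and a probability vector $v$, write $|w|=t$ and $v(w)=v_{w_1}\cdots v_{w_t}$. The closed ball of radius $r$ about $\mathsf q$ is $\mathbb B(\mathsf q,r)$. Logarithms are natural.

Conditional probabilities are determined only up to null sets, so a statement about a single query needs a convention, which [9] leaves implicit. Put $f(x)=\max_j|\eta_j(x)-p_j|$. Call $\mathsf q$ *regular* if it lies in the support of $\mu$ and the $\mu$-average of $f$ over $\mathbb B(\mathsf q,r)$ tends to $0$ as $r\to0$.

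Every point of the support at which $\eta$ is continuous is regular. Moreover, for every distribution of the data, $\mu$-almost every query is regular. This follows from the Lebesgue–Besicovitch theorem [4, §1.7]: if $\mu$ is a finite Borel measure on $\mathbb R^d$ and $g$ is integrable, then the $\mu$-average of $|g-g(\mathsf q)|$ over $\mathbb B(\mathsf q,r)$ tends to $0$ for $\mu$-almost every $\mathsf q$.

The limit $n\to\infty$ enters only through the classical fact that the nearest labels become i.i.d. with law $p$. We include a proof for completeness.

**Lemma 1.** *If $\mathsf q$ is regular and $w$ is a word of fixed length $L$, then $\Pr[y_{(1)}\cdots y_{(L)}=w]\to p(w)$ as $n\to\infty$.*

*Proof.* Given the points, the labels are independent. So the probability equals $\mathbb E\prod_{s\le L}\eta_{w_s}(x_{(s)})$, which differs from $p(w)$ by at most $\mathbb E\sum_{s\le L}f(x_{(s)})$.

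Given $\gamma>0$, choose $r>0$ so that $\int_B f\,d\mu\le\gamma\mu(B)$ for every closed ball $B$ about $\mathsf q$ of radius at most $r$. By monotone convergence, the same holds for open balls. Let $E_i$ be the event that $x_i$ is among the $L$ nearest points and lies in $\mathbb B(\mathsf q,r)$. Once the other points are fixed, $E_i$ says that $x_i$ lies in one such ball. Hence $\mathbb E[f(x_i)\mathbf 1_{E_i}]\le\gamma\Pr[E_i]$. Summing over $i$ gives

$$\mathbb E\sum_{s\le L}f(x_{(s)})\ \le\ \gamma L+L\Pr\big[x_{(L)}\notin\mathbb B(\mathsf q,r)\big].$$

The last probability tends to $0$ because $\mu(\mathbb B(\mathsf q,r))>0$. Since $\gamma$ was arbitrary, the lemma follows. ∎

## 3. THE IOC ALGORITHM

We first explain why the usual analysis of $k$-NN is not enough. We then specify the algorithm and prove the theorem.

### 3.1 Standard bounds and their problems

A Chernoff bound on the first $k$ labels handles $k$-NN and the first round of IOC. It does not apply directly to later rounds, because conditioning on the surviving classes biases the labels.

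A union bound over the possible sets of survivors costs a factor exponential in $m$. A union bound over all neighborhood sizes $t\ge k$ sums a geometric series and costs a factor of order $\delta^{-2}$. Condition (1) cannot absorb either loss uniformly in $m$ and $\delta$. The argument below takes a union bound only over the $m-1$ rival classes.

### 3.2 IOC: the voting rule

IOC keeps a set $A$ of surviving classes, initially $\{1,\dots,m\}$. If only one class survives, that class wins. Otherwise the $k$ nearest training points with labels in $A$ vote for their own labels, and the round ends in one of two ways:

1. a class with at least $k/2$ votes is declared the winner; or
2. one or more classes, each with at most $k/|A|$ votes, are removed from $A$.

We allow the choice among these moves to depend on the data in any way. This covers the version in [9, §3.2], which removes all losers together. It also covers the implementation in [9, §3.4], which requires a strict majority and acts as soon as it detects a winner or a loser.

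### 3.3 Theoretical analysis

Assume $n\ge mk$. The analysis rests on the following event.

DEFINITION 1. *Class 1* leads *if, for every $t$ with $k\le t\le mk$, it occurs strictly more often than each other class among $y_{(1)},\dots,y_{(t)}$.*

**Lemma 2.** *If class 1 leads, then both $k$-NN and IOC return class 1.*

*Proof.* Taking $t=k$ gives the claim for $k$-NN. Taking $t=mk$ shows that at least $k$ of the $mk$ nearest points belong to class 1.

Consider a round with $1\in A$ and $|A|\ge 2$. Its farthest voter is then $x_{(t)}$ for some $k\le t\le mk$, and each surviving class receives one vote for each of its occurrences among $y_{(1)},\dots,y_{(t)}$. So class 1 has strictly the most votes. It therefore has more than $k/|A|$ votes, and each rival has fewer than $k/2$. Thus every round either returns class 1 or shrinks $A$ without removing class 1. ∎

**Lemma 3.** *If $y_{(1)},\dots,y_{(mk)}$ are i.i.d. with law $p$, then class 1 fails to lead with probability at most $(m-1)e^{-k\delta^2/2}$.*

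*Proof.* The case $p_1=1$ is trivial, so let $p_1<1$ and fix a rival $j\ne1$. In the vector $p$, replace both $p_1$ and $p_j$ by $\sqrt{p_1p_j}$. The entries now sum to

$$\rho=1-(\sqrt{p_1}-\sqrt{p_j})^2\in(0,1),$$

and dividing them by $\rho$ gives a probability vector $v$. Since $(\sqrt{p_1}+\sqrt{p_j})^2\le2(p_1+p_j)\le 2$, we have

$$\rho\ \le\ 1-\tfrac12(p_1-p_j)^2\ \le\ e^{-\delta^2/2}. \tag{2}$$

Call a word $w$ *bad* if $k\le|w|\le mk$ and it contains at least as many $j$'s as $1$'s. If a bad word has $a$ ones and $b\ge a$ copies of $j$, then $p_1^ap_j^b=(p_1p_j)^ap_j^{\,b-a}\le(\sqrt{p_1p_j})^{a+b}$, with $0^0=1$. The replacement therefore does not decrease its weight:

$$p(w)\ \le\ \rho^{|w|}v(w)\ \le\ \rho^k v(w). \tag{3}$$

Let $W$ be the set of bad words with no shorter bad prefix. A sequence begins with at most one word of $W$, so $\sum_{w\in W}v(w)\le1$. Consequently

$$\Pr[\text{the labels have a bad prefix}]=\sum_{w\in W}p(w)\ \le\ \rho^k\sum_{w\in W}v(w)\ \le\ \rho^k. \tag{4}$$

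Apply (2) and sum over the $m-1$ rivals. ∎

**Theorem.** *Let $\mathsf q$ be a regular query with $\delta>0$, let $0<\epsilon<1$, and fix*

$$k\ \ge\ \frac{2}{\delta^2}\log\frac m\epsilon .$$

*For all sufficiently large $n$, with probability at least $1-\epsilon$, IOC and $k$-NN both return the Bayes class 1. In particular, they agree with this probability whenever (1) holds.*

*Proof.* Whether class 1 leads depends only on the first $mk$ labels. By Lemmas 1 and 3, the probability that it fails to lead converges to a limit of at most

$$(m-1)e^{-k\delta^2/2}\ \le\ \frac{m-1}{m}\,\epsilon\ <\ \epsilon .$$

Lemma 2 completes the proof. ∎

**Remarks.** The proof covers even and odd $k$, classes of probability zero, and every rule for resolving tied votes in $k$-NN. The same event works for all elimination schedules simultaneously. If we skip the estimate (2), the bound on the limiting failure probability sharpens to

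$$\sum_{j=2}^m\Big(1-(\sqrt{p_1}-\sqrt{p_j})^2\Big)^k. \tag{5}$$

This is the usual Chernoff bound for a single plurality vote, so the elimination rounds add nothing to that bound.

## 4. RELATED WORK

The algorithm and the agreement theorem are due to Liu, Yang and Moore [9]. Their Theorem 2, also stated without proof, says that a class rejected by IOC loses the $k'$-NN vote for some $k'$. Lemma 2 is a form of that observation with the explicit range $k\le k'\le mk$, which reduces the limit in $n$ to a statement about finitely many labels. Liu's thesis [8] continues the same line of work. We were unable to check whether it supplies the omitted proofs, and we know of no other published proof, so we cannot offer a line-by-line comparison with an earlier argument.

The probabilistic ideas are classical. Lemma 1 goes back to Cover and Hart [2] under continuity assumptions, and Devroye [3] established almost-everywhere convergence for arbitrary distributions. For one vote of fixed size, the bound (5) appears in Jain *et al.* [6, Theorem 1 and Appendix A]. Li and Long [7, Appendix E.1] use the same exponent together with the estimate in (2).

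The vector $v$ is the exponential tilt behind Chernoff's method [1]. Comparing two laws at the first time an event occurs is an idea of Ville [10] and Wald [11], and Howard *et al.* [5] develop the resulting time-uniform bounds in general. Lemma 3 is an elementary instance of that method, and we claim no novelty for the method itself. The contribution here is to combine it with the event of Definition 1, which gives a complete proof of the IOC theorem without analyzing the distribution of any later round.
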